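# One Half-Life of Reward: The Approximation Threshold of Risk-Aware Reinforcement Learning with Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baheri's optimal transport (OT) formulation of risk-aware reinforcement learning (RL) combines a *discounted* return with a penalty on the *stationary* state distribution. We determine what this mismatch of time scales costs an efficient planner. Suppose the environment regenerates with probability $1-\rho$ per step. Let $\gamma$ be the discount factor, $\ell$ the half-life of $\rho$, and $H=1/(1-\gamma\rho)$. One linear program always comes within
$$\Delta=1+\gamma+\dots+\gamma^{\ell-1}+\gamma^\ell H$$
of the best stationary policy, and improving this guarantee by more than $O(\sqrt H)$ is NP-hard. For $\gamma\ge\rho$, the best possible improvement has order exactly $\sqrt H$. As a fraction of the range of returns, the threshold tends to $1-2^{-\kappa}/(1+\kappa)$, where $\kappa$ is the ratio of the regeneration time to the discount horizon.

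## I. INTRODUCTION

A safety requirement often describes where an agent should spend its time in the long run, while its task rewards it for succeeding soon. Baheri [1] combines the two by maximizing the discounted return minus the OT cost between the policy's stationary distribution and a target risk distribution. A Q-learning method built on this penalty appears in [2]. However, policies with the same stationary distribution may visit its states in very different orders. The penalty cannot see the order, while the return depends on it. How much of the return can an efficient planner secure?

Convex methods apply when both terms use the same occupation measure, as in constrained Markov decision processes (MDPs) [3], steady-state planning [4], and cautious RL [5]. Mixed time scales are harder. Krass, Filar and Sinha [6] studied sums of discounted and average rewards. Feinberg [7] proved that optimizing stationary policies under constraints with several discount factors is NP-hard, and Bahmani et al. [8] proved NP-hardness for two discount factors without constraints. Both results concern exact optimization. For a different model, with a constraint on every continuation, Gan and Mandal [9] proved hardness of approximation within some constant. On the positive side, discounted and rescaled average rewards differ by the order of a mixing time [10], [11]. To our knowledge, no sharp approximation threshold was known for any of these mixed criteria.

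This paper makes three contributions:

- We give a linear program for the objective of [1] with an explicit additive guarantee.
- We prove that this guarantee is optimal, including its leading constant, unless P = NP.
- We determine the order of the second term when regeneration is at least as fast as discounting.

## II. PRELIMINARIES

### A. Reinforcement Learning with Regeneration

Consider a finite MDP with rational data, rewards $r(s,a)\in[0,1]$, initial distribution $\mu$, and discount factor $\gamma\in(0,1)$. Its kernel is given in Doeblin form,
$$P(\cdot\mid s,a)=(1-\rho)\nu+\rho\,Q(\cdot\mid s,a),\qquad 0<\rho<1,$$
where $\nu$ is a distribution and $Q$ is a stochastic kernel. Every stationary randomized policy $\pi$ then has a unique stationary distribution $p_\pi$. We call the instance *episodic* if $\mu=\nu$. Put
$$h=1-\rho,\qquad \beta=\gamma\rho,\qquad H=\frac1{1-\beta},\qquad K=\frac{1-\beta}{1-\gamma}.$$
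Note that $hH\le1$, $K-1=\gamma h/(1-\gamma)$, and $(K-1)/K=\gamma hH$.

Let $V(\pi)$ be the discounted return from $\mu$ under $P$, and let $u_\pi=(I-\beta Q_\pi)^{-1}r_\pi$. The entries of $u_\pi$ lie in $[0,H]$. The Bellman equation for the value vector $v$ gives $v=u_\pi+\gamma hH(\nu v)\mathbf 1$, so
$$V(\pi)=\mu u_\pi+(K-1)\nu u_\pi. \tag{1}$$
Stationarity reads $p_\pi(I-\rho Q_\pi)=h\nu$. Multiplying by $\gamma u_\pi/(1-\gamma)$ gives
$$(K-1)\nu u_\pi=p_\pi\Big(\frac{r_\pi}{1-\gamma}-u_\pi\Big). \tag{2}$$

For any policy $\sigma$, possibly history dependent, $\mathbb E_\sigma$ and $\mathbb P_\sigma$ refer to the process with kernel $Q$ started from $\nu$. Write
$$R_t=r(s_t,a_t),\qquad r_t^\sigma=\mathbb E_\sigma R_t,\qquad y_\sigma(s,a)=h\sum_{t\ge0}\rho^t\,\mathbb P_\sigma(s_t=s,a_t=a).$$
We use the standard description of discounted occupation measures [3, Ch. 3]. Every $y_\sigma$ belongs to
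$$\mathcal Y(\nu)=\Big\{y\ge0:\ \sum_a y(s',a)=h\nu(s')+\rho\sum_{s,a}y(s,a)Q(s'\mid s,a)\ \ \forall s'\Big\}.$$
Conversely, each $y\in\mathcal Y(\nu)$ is the occupation measure of the stationary policy $\pi_y(a\mid s)\propto y(s,a)$, defined arbitrarily at states of zero mass. For stationary $\pi$, the state marginal of $y_\pi$ is $p_\pi$. This conversion of regeneration into discounting goes back to Ross [12].

### B. Optimal Transport

As in [1], states are points of a Euclidean space, and $D_{OT}(p,q)$ is the minimum of $\mathbb E\|s-s'\|^2$ over couplings of $p$ and $q$. If distinct states are at distance at least one, then
$$D_{OT}(p,q)\ge\tfrac12\|p-q\|_1. \tag{3}$$

### C. A Gap Problem

Consider systems of equations $\chi_{v_1}+\chi_{v_2}+\chi_{v_3}=1$ in $\{0,1\}$-valued variables, with repetitions allowed. For some absolute $\alpha>0$, it is NP-hard to distinguish solvable systems (YES) from systems in which every assignment violates at least an $\alpha$ fraction of the equations (NO).

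Indeed, the PCP theorem [13] gives this statement for 3-CNF formulas. Following the standard reduction to one-in-three satisfiability [14], replace each clause $l_1\vee l_2\vee l_3$ by
$$\bar l_1+a+b=1,\qquad b+l_2+c=1,\qquad c+d+\bar l_3=1,$$
using fresh variables. Replace a negated variable $\bar v$ by a fresh $v'$, with $v+v'+f=1$ and $t+f+f=1$. Each clause yields at most seven equations, which can be satisfied exactly when the clause is true.

## III. RISK-AWARE PLANNING AT THE HALF-LIFE

**Problem Formulation.** Given a target distribution $p_r$ and $\lambda>0$, the problem of [1] is to maximize
$$J(\pi)=V(\pi)-\lambda D_{OT}(p_\pi,p_r)$$
over stationary randomized policies. The maximum $J^*$ exists by compactness. The *loss* of $\pi$ is $J^*-J(\pi)$.

Define the half-life $\ell=\min\{t:\rho^t\le\frac12\}$, and put
$$m=\rho^\ell\in\big(\tfrac\rho2,\tfrac12\big],\qquad \Lambda=\sum_{t<\ell}\gamma^t,\qquad \Delta=\Lambda+\gamma^\ell H.$$
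Since $\rho^t>\frac12$ for $t<\ell$ and $\beta^\ell\le\frac12$, we have $H/2\le\Lambda\le2H$. Direct substitution gives
$$\Lambda=KH(1-\gamma^\ell),\qquad \Delta=H+(K-1)H(1-\gamma^\ell)=H+\gamma hH\Lambda. \tag{4}$$

Set $L=K$ for episodic instances and $L=K-1$ otherwise. The **half-life program** is
$$\max_{y\in\mathcal Y(\nu)}\ \frac{L\gamma^\ell}{h}\sum_{s,a}y(s,a)r(s,a)-\lambda D_{OT}\Big(\sum_a y(\cdot,a),\,p_r\Big), \tag{5}$$
with output $\pi_y$. It is a linear program once the transport plan is included among the variables. For general $\mu$, it ignores the initial distribution and gives the average reward the weight $\gamma^{\ell+1}/(1-\gamma)$.

## IV. THEORETICAL RESULTS

Throughout, $O(\cdot)$ and $\lesssim$ hide only absolute constants.

**Guarantee (Theorem 1):** The half-life program loses at most $\Delta$, or $\Lambda$ on episodic instances.

**Matching Hardness (Theorem 2):** Neither guarantee can be efficiently improved by more than $O(\sqrt H)$.

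**Limits of Reversal (Theorem 3):** Replacing a policy by a stationary one with the same occupation measure cannot perfectly turn early rewards into late rewards.

**The Second Term (Theorem 4):** When $\gamma\ge\rho$, this obstruction yields an improvement of order $\sqrt H$.

**Theorem 1.** *The output of (5) has loss at most $\Delta$. On episodic instances its loss is at most $\Lambda$.*

**PROOF.** The average reward of a stationary policy is $g_\pi=h\sum_t\rho^tr_t^\pi$, and
$$\nu u_\pi-\frac{\gamma^\ell}{h}g_\pi=\sum_t\rho^t(\gamma^t-\gamma^\ell)r_t^\pi.$$
Since $0\le r_t^\pi\le1$, this quantity lies in a fixed interval of length
$$T:=\sum_t\rho^t|\gamma^t-\gamma^\ell|=H(1-2m\gamma^\ell)-\frac{\gamma^\ell(1-2m)}h\le H(1-\gamma^\ell). \tag{6}$$
The inequality uses $2m\le1$ and $1/h\ge H$.

By (1) and (4), the difference between $J(\pi)$ and the objective of (5) at $y_\pi$ lies in a fixed interval of length $H+(K-1)T\le\Delta$. In the episodic case $V(\pi)=K\nu u_\pi$, and the length is $KT\le\Lambda$. A maximizer of (5) loses at most this length. ∎

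**Implications.** With the customary weight $1/(1-\gamma)$ on the average reward, the same calculation gives $2H$ for general $\mu$. The weight in (5) uses the median of the time since the last regeneration. The estimate allows for every possible timing of the rewards, and the next theorem shows that an efficient algorithm must do essentially the same.

**Theorem 2.** *There is an absolute constant $c_1$ with the following property. Fix rational $\gamma,\rho\in(0,1)$ and any sufficiently large rational $\lambda$. Unless P = NP, no polynomial-time algorithm guarantees loss below $\Delta-c_1\sqrt H$, and none guarantees loss below $\Lambda-c_1\sqrt H$ on episodic instances.*

*This holds with two actions, state rewards in $\{0,1\}$, and a target $p_r$ attained by a known policy. The states may be placed at integers on a line or at standard unit vectors.*

**PROOF.** We may assume $\gamma\ge\frac12$, since otherwise $H<2$ and the claim is vacuous for large $c_1$.

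We build a junction with two lanes. On a YES instance, a policy attaining $p_r$ can keep the agent in its lane. On a NO instance, every policy close to attaining $p_r$ almost always makes it change lanes. The junction then decides whether rewards come early or late. Until Step 3 defines $\nu$, we specify only $Q$ and a weight $w(s)$ for each state.

*Step 1: a cell.* Take a system of $M$ equations from Section II-C. Let $d_v>0$ be the number of occurrences of variable $v$, divided by $3M$. Sums over the variables of an equation $C$ count multiplicity.

A cell has two exits, numbered 0 and 1, which are states outside the cell. Its own states are as follows, with $a,b,c\in\{0,1\}$.

| State | Weight | Transition under $Q$ |
|---|---|---|
| entrance $b$ | $1$ | to $(b,v)$ with probability $d_v$ |
| $(b,v)$ | $d_v$ | under action $a$: with probability $\frac12$ to $[a\oplus b,v]$; otherwise to $\langle b,C,a\rangle$, where $C$ is the equation of a uniformly random occurrence of $v$ |
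| $[c,v]$ | $d_v/2$ | under action $a$, to exit $a$ |
| $\langle b,C,a\rangle$ | $(2-a)/(6M)$ | to exit $b$ |

The total weight is 6, and a passage takes three steps. Let $x_{b,v}$ and $z_{c,v}$ be the probabilities of action 1 at $(b,v)$ and $[c,v]$. The policy's *defect* $\zeta$ in the cell is the largest of
$$\sum_vd_v|x_{0,v}-x_{1,v}|,\qquad \frac1M\sum_C\Big|\sum_{v\in C}x_{0,v}-1\Big|,\qquad \Big|\sum_vd_v(z_{0,v}+z_{1,v})-1\Big|.$$
In one step, the cell's weights send the following masses to $[1,v]$, to $\langle b,C,1\rangle$, and to exit 1:
$$\frac{d_v}2(1+x_{0,v}-x_{1,v}),\qquad \frac1{6M}\sum_{v\in C}x_{b,v},\qquad \frac12+\frac12\sum_vd_v(z_{0,v}+z_{1,v}). \tag{7}$$
Thus, if $\zeta=0$, every state of the cell other than the entrances receives its own weight, and each exit receives 1. The choice $x\equiv\frac13$, $z\equiv\frac12$ always has zero defect.

Let $\theta_b$ be the probability of crossing from entrance $b$ to exit $1-b$. Given a solution $\chi$, play $\chi_v$ at $(b,v)$ and $c\oplus\chi_v$ at $[c,v]$. This gives $\zeta=\theta_0=\theta_1=0$.

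On a NO instance, we claim that
$$\zeta\le\alpha/5\quad\Longrightarrow\quad |\theta_0-\theta_1|\le\zeta\ \text{ and }\ \alpha/12\le\theta_0\le\tfrac12. \tag{8}$$
Write $x_v=x_{0,v}$, and let $\theta_1'$ be $\theta_1$ with $x_{1,v}$ replaced by $x_v$. Then $|\theta_1-\theta_1'|\le\zeta/2$, and
$$\theta_0=\tfrac12\sum_vd_v\big[(1-x_v)z_{0,v}+x_vz_{1,v}\big],\qquad \theta_1'=\tfrac12\sum_vd_v\big[1-(1-x_v)z_{1,v}-x_vz_{0,v}\big].$$
Subtraction gives $|\theta_0-\theta_1'|\le\zeta/2$. Addition gives
$$\theta_0+\theta_1'=\tfrac12\sum_vd_v\big[1+(1-2x_v)(z_{0,v}-z_{1,v})\big]\ge\sum_vd_v\min(x_v,1-x_v).$$
Rounding each $x_v$ to a nearest integer violates at least $\alpha M$ equations, so
$$\alpha\le\zeta+3\sum_vd_v\min(x_v,1-x_v).$$
Hence $\theta_0\ge\alpha/6-5\zeta/12$, and (8) follows.

*Step 2: an exchanger.* Cells connected in the same direction would only randomize the lane. We instead borrow the principle of the counterflow heat exchanger.

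Take $N=\lceil\sqrt H\rceil$ cells. Exit 0 of cell $i$ is entrance 0 of cell $i+1$, while exit 1 of cell $i$ is entrance 1 of cell $i-1$. The inlet $I_0$ is entrance 0 of cell 1, and the inlet $I_1$ is entrance 1 of cell $N$. The outlet $O_0$ is exit 0 of cell $N$, and the outlet $O_1$ is exit 1 of cell 1.

Suppose both crossing probabilities in cell $i$ equal some $\vartheta_i\in[\alpha/12,\frac12]$. We claim that an agent entering at $I_b$ satisfies
$$q:=\mathbb P(\text{leave at }O_b)\le\frac{12}{\alpha N},\qquad \mathbb E[\text{time to leave}]\le6N. \tag{9}$$

By symmetry take $b=0$. The expected time is finite, since from any entrance the agent leaves without crossing with probability at least $2^{-N}$. For $0\le i\le N$, let $n_i$ and $n_i'$ be the expected numbers of moves from cell $i$ to cell $i+1$ and back. Here cells 0 and $N+1$ denote the outside. Then
$$n_0=1,\qquad n_N=q,\qquad n_i-n_i'=q,\qquad n_i=(1-\vartheta_i)n_{i-1}+\vartheta_in_i'\quad(i\ge1).$$
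Therefore $n_i=n_{i-1}-q\vartheta_i/(1-\vartheta_i)$. Summing over $i$ gives $q\le1-qN\alpha/12$. Also $n_i'\le n_i\le1$, so there are at most $2N$ passages in expectation. This proves (9).

*Step 3: the MDP.* It has two parts.

- The first is an exchanger whose outlets $O_0,O_1$ are the initial states of deterministic corridors $A_0,\dots,A_{\ell-1}$ and $B_0,\dots,B_{\ell-1}$, respectively. Both corridors lead to the inlet $I_1$. The states $A_j$ and $B_j$ have weight $\rho^j$.
- The second is an exchanger with inlets $I_0',I_1'$ and all weights multiplied by $h$. Its outlets $O_0',O_1'$ are absorbing under $Q$ and have weight 1.

The reward is 1 on the states $A_j$ and on $O_0'$, and 0 elsewhere. Let $W$ be the total weight and set $p_r=w/W$. The corridors weigh $2(1-m)/h$, and the other states weigh at most $14N$. Thus $W$ depends only on $\gamma,\rho$, and
$$1\le hW\le1+15Nh. \tag{10}$$

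All policies with zero defect in every cell have the same vector $f=wQ_\pi$. It equals $w$ with these exceptions:

- $f=0$ at $I_0,I_0',I_1'$, and $f(I_1)=2\rho^{\ell-1}$;
- $f(A_j)=f(B_j)=\rho^{j-1}$ for $j\ge1$;
- $f(O_0')=f(O_1')=1+h$.

In all cases $\rho f\le w$, and $f$ has total mass $W$. Hence $\nu=(w-\rho f)/(hW)$ is a distribution, which completes the definition of $P$. For every $\pi$,
$$p_rP_\pi-p_r=\rho(wQ_\pi-f)/W.$$
In particular, every zero-defect policy attains $p_r$.

Conversely, $\|p_rP_\pi-p_r\|_1\le2\|p_\pi-p_r\|_1$. By (7), the defect of each cell satisfies
$$\zeta\le\frac6h\|wQ_\pi-f\|_1\le\frac{12W}{h\rho}\|p_\pi-p_r\|_1.$$
Choose $0<\eta\le h(1-\gamma)$, depending only on $\gamma,\rho$, so that $\|p_\pi-p_r\|_1\le\eta$ forces every defect to be at most $\min(\alpha/5,H^{-2})$. Call such policies *close*.

*Step 4: values at the inlets.* On a YES instance, use the solution in every cell. The resulting policy attains $p_r$ and never crosses lanes, so
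$$u_\pi(I_1)=0,\qquad u_\pi(I_0')=\beta^{3N}H\ge H-3N. \tag{11}$$

Now take a close policy on a NO instance. The values at the inlets depend only on the crossing probabilities. Replace $\theta_1$ by $\theta_0$ in each cell, and call the resulting values $\tilde u$. By (8), the two processes can be coupled to separate by time $t$ with probability at most $tH^{-2}$. Inlet values therefore change by at most $H^{-2}\sum_tt\beta^t\le1$.

We may now apply (9). It gives $\tilde u(I_0')=O(H/N)$. Since $H-\tilde u$ is the expected discounted number of unrewarded steps, it also gives
$$H-\tilde u(I_1)\le6N+\frac{12H}{\alpha N}+\big(H-\tilde u(A_0)\big).$$
The last term equals $\beta^\ell(H-\tilde u(I_1))$, and $\beta^\ell\le\frac12$. Consequently,
$$u_\pi(I_1)\ge H-O(\sqrt H),\qquad u_\pi(I_0')=O(\sqrt H). \tag{12}$$

*Step 5: the gap.* Put $\Psi(\pi)=(K-1)\nu u_\pi$. Along the corridors,
$$u_\pi(B_j)=\beta^{\ell-j}u_\pi(I_1),\qquad u_\pi(A_j)=H(1-\beta^{\ell-j})+u_\pi(B_j).$$
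For a close policy, replacing $p_\pi$ by $p_r$ in (2) causes an error of at most $h$. States outside the corridors contribute at most $14NhH$ to $p_ru_\pi$. Since $\sum_{j<\ell}\rho^j\beta^{\ell-j}=m\gamma\Lambda$, we obtain
$$\Psi(\pi)=\Psi_0-\frac{2m\gamma\Lambda}{W}u_\pi(I_1)+O(hH^{3/2}),$$
where
$$\Psi_0=\frac{p_rr}{1-\gamma}-\frac HW\sum_{j<\ell}\rho^j(1-\beta^{\ell-j})$$
depends only on $\gamma,\rho$. By (10), $1-16Nh\le2m/(hW)\le1$. Using (11), (12), $hH\le1$ and $\Lambda\le2H$, we get
$$\begin{aligned}\Psi&\ge\Psi_0-O(hH^{3/2})&&\text{for the YES policy},\\ \Psi&\le\Psi_0-\gamma hH\Lambda+O(hH^{3/2})&&\text{for every close NO policy}.\end{aligned}$$

If the initial state is $I_0'$, then $V=u_\pi(I_0')+\Psi$. The two cases are then separated by $H+\gamma hH\Lambda-O(\sqrt H)=\Delta-O(\sqrt H)$. If instead $\mu=\nu$, then $V=\Psi/(\gamma hH)$, and they are separated by $\Lambda-O(\sqrt H)$. In each setting, the bounds $V_{\rm yes}$ and $V_{\rm no}$ so obtained depend only on $\gamma,\rho$.

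Finally, place the states at mutual distance at least one. By (3), a policy that is not close has $J\le1/(1-\gamma)-\lambda\eta/2$. This is at most $V_{\rm no}$ once $\lambda$ exceeds a constant depending only on $\gamma,\rho$. Thus $J^*\ge V_{\rm yes}$ on YES instances and $J^*\le V_{\rm no}$ on NO instances. The construction and the evaluation of $J$ take polynomial time, so an algorithm with loss below $V_{\rm yes}-V_{\rm no}$ would decide the gap problem. ∎

**Implications.** Let $\gamma,\rho\to1$ with $(1-\gamma)/(1-\rho)\to\kappa$. As fractions of the range $1/(1-\gamma)$ of returns, the optimal polynomial-time guarantees converge to
$$1-\frac{2^{-\kappa}}{1+\kappa}\quad\text{in general},\qquad 1-2^{-\kappa}\quad\text{for episodic instances}.$$
When the two time scales agree, these equal $3/4$ and $1/2$. As $\kappa\to\infty$, both tend to 1, the guarantee obtained by minimizing the OT cost and ignoring rewards.

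**Theorem 3.** *Let $\sigma$ be any policy and let $\pi$ be a stationary policy with $y_\pi=y_\sigma$. Define*
$$\mathcal E=\sum_t\rho^t|\rho^t-m|\Big(|r_t^\sigma-\mathbf 1_{t<\ell}|+|r_t^\pi-\mathbf 1_{t\ge\ell}|\Big).$$
*Then $\mathcal E+1\ge c/\sqrt h$ for an absolute constant $c>0$.*

**PROOF.** By taking $c\le\frac14$, we may assume $h\le\frac1{16}$, so that $m\ge\frac14$. Define
$$Z_t=(1-\rho^2)\sum_{k\ge t}\rho^{2(k-t)}(1-R_k).$$
Let $\psi(s)\in[0,1]$ be the expectation of $Z_0$ under $\pi$ and $Q$, starting from $s$. The quantities
$$X=\sum_t\rho^t\,\mathbb E[R_t\psi(s_{t+1})],\qquad Y=\sum_t\rho^t\,\mathbb E\big[(\psi(s_{t+1})-\psi(s_t))^2\big]$$
are linear in the occupation measure. They therefore agree under $\pi$ and $\sigma$. We bound them under $\pi$ and use the bounds under $\sigma$.

*Step 1: pathwise estimates.* Put $\varepsilon_t=|R_t-\mathbf 1_{t\ge\ell}|$ and
$$F=\sum_t\rho^t|\rho^t-m|\varepsilon_t,\qquad U=2h\sum_t\rho^t\varepsilon_t,\qquad U_t=(1-\rho^2)\sum_{k\ge t}\rho^{2(k-t)}\varepsilon_k.$$
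Then $\mathbb E_\pi F\le\mathcal E$. With $\bar Z_t=\max(0,1-m^2\rho^{-2t})$, we have $|Z_t-\bar Z_t|\le U_t\le1$.

For $\delta>0$, the sum of $h\rho^t$ over those $t$ with $|\rho^t-m|\le\delta$ telescopes to at most $2\delta+h$. Hence $U\le4\delta+2h+2hF/\delta$. Taking $\delta=\sqrt{h(F+1)}$, and noting that $U_t\le\rho^{-2t}U$, gives
$$U\le8\sqrt{h(F+1)},\qquad U_t\le16U\quad(t\le\ell). \tag{13}$$
Exchanging the order of summation gives
$$\sum_{t\ge\ell}\rho^tU_{t+1}=\frac{1+\rho}{\rho m}\sum_{k>\ell}\rho^k(m-\rho^k)\varepsilon_k\lesssim F. \tag{14}$$

*Step 2: estimates under $\pi$.* By (13) and Jensen's inequality,
$$\nu\psi=\mathbb E_\pi Z_0\ge\tfrac34-8\sqrt{h(\mathcal E+1)}. \tag{15}$$

The Markov property gives $X=\mathbb E_\pi\sum_t\rho^tR_tZ_{t+1}$. For $t\ge\ell$ we have $R_tZ_{t+1}\le U_{t+1}$. For $t<\ell$ we have $R_t=\varepsilon_t$ and
$$Z_{t+1}\le\bar Z_t+16U\le4(\rho^t-m)+16U.$$
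Thus (13) and (14) yield
$$X\lesssim\mathbb E_\pi[F+U^2/h]\lesssim\mathcal E+1. \tag{16}$$

Under $\pi$, the variables $\xi_t=(1-\rho^2)(1-R_t)+\rho^2\psi(s_{t+1})-\psi(s_t)$ are martingale differences, and $Z_t-\psi(s_t)=\sum_{k\ge t}\rho^{2(k-t)}\xi_k$. Since conditional expectation minimizes mean square error,
$$\sum_{k\ge t}\rho^{4(k-t)}\mathbb E_\pi\xi_k^2\le\mathbb E_\pi(Z_t-\bar Z_t)^2\le\mathbb E_\pi U_t^2.$$
Add these inequalities with weight 1 for $t=0$ and weight $(1-\rho^3)\rho^t$ for $t\ge1$. The total coefficient of $\mathbb E_\pi\xi_k^2$ is $\rho^k$. By (13), (14) and $U_t\le1$,
$$\sum_k\rho^k\mathbb E_\pi\xi_k^2\le\mathbb E_\pi U_0^2+3h\sum_{t\ge1}\rho^t\mathbb E_\pi U_t^2\lesssim h(\mathcal E+1).$$
As $|\psi(s_{t+1})-\psi(s_t)|\le|\xi_t|+2h$, it follows that
$$Y\lesssim h(\mathcal E+1). \tag{17}$$

*Step 3: the first steps under $\sigma$.* Let $n=\lceil h^{-1/2}\rceil$. For $t<n$ we have $\rho^t\ge\frac34$, so $t<\ell$ and $\rho^t(\rho^t-m)\ge\frac3{16}$. For each such $t$,
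$$\psi(s_0)\le R_t\psi(s_{t+1})+(1-R_t)+\sum_{k<n}|\psi(s_{k+1})-\psi(s_k)|.$$
Average over $t<n$, take expectations under $\sigma$, and apply Cauchy–Schwarz:
$$\nu\psi\lesssim\frac{X+\mathcal E}{n}+\sqrt{nY}.$$
With $x=\sqrt h(\mathcal E+1)$, inequalities (15)–(17) now give $1\lesssim x+\sqrt x$. Hence $x$ is bounded below by an absolute constant. ∎

**Implications.** If $\sigma$ is rewarded only before the half-life, then $\pi$ cannot be rewarded only after it, up to an error smaller than order $h^{-1/2}$. A planner can exploit this by optimizing with a clock and then discarding the clock.

**Theorem 4.** *There is an absolute constant $c_2>0$ such that, for $\gamma\ge\rho$, a linear program of size polynomial in the input and $H$ yields a stationary policy with loss at most $\Delta-c_2\sqrt H+2$. On episodic instances the loss is at most $\Lambda-c_2\sqrt H+2$.*

**PROOF.** Let $n_0=\lceil H\ln\frac1{1-\gamma}\rceil$. Since $LH\le1/(1-\gamma)$, we have $LH\beta^{n_0}\le1$. Consider policies $\sigma$ that are Markov for $n_0$ steps and stationary afterwards, a class familiar from weighted discounting [15]. Over this class, maximize
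$$L\sum_{t<n_0}\beta^tr_t^\sigma-\lambda D_{OT}\Big(\sum_ay_\sigma(\cdot,a),\,p_r\Big).$$

This is a linear program. Its variables are the state-action laws $x_t$ for $t<n_0$, subject to the forward equations, a tail measure $y'\in\mathcal Y(x_{n_0-1}Q)$, and a transport plan. The occupation measure is $y_\sigma=h\sum_{t<n_0}\rho^tx_t+\rho^{n_0}y'$. For an optimal $\sigma$, output $\pi=\pi_{y_\sigma}$.

Write $G(\sigma)=\sum_t\beta^tr_t^\sigma$. An optimal stationary policy $\pi^*$ is feasible for the program, and truncation costs at most 1. Hence
$$LG(\sigma)-\lambda D_{OT}(p_\pi,p_r)\ge LG(\pi^*)-\lambda D_{OT}(p_{\pi^*},p_r)-1. \tag{18}$$

Equality of occupation measures gives $\sum_t\rho^t(r_t^\sigma-r_t^\pi)=0$. Also, $\gamma\ge\rho$ implies $|\gamma^t-\gamma^\ell|/(1-\gamma)\ge|\rho^t-m|/h$, by comparing geometric sums term by term. With $T$ as in (6),
$$G(\sigma)-G(\pi)=\sum_t\rho^t(\gamma^t-\gamma^\ell)(r_t^\sigma-r_t^\pi)\le T-\frac{1-\gamma}{h}\mathcal E.$$
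We have $L(1-\gamma)/h\ge\gamma$. Combining this with (1), (4), (6) and (18), the loss is at most $\Delta+1-\gamma\mathcal E$, or $\Lambda+1-\gamma\mathcal E$ in the episodic case.

For $\gamma\ge\frac12$, apply Theorem 3 and $1/h\ge H$. For $\gamma<\frac12$ we have $H<2$, and any $c_2\le\frac12$ suffices. ∎

**Implications.** Assume P ≠ NP. Uniformly over $\gamma\ge\rho$ with $H$ large, the best polynomial-time guarantee is $\Delta-\Theta(\sqrt H)$ in general and $\Lambda-\Theta(\sqrt H)$ for episodic instances.

## V. DISCUSSION

The difficulty comes from the timing of rewards. In Theorem 2, all policies that attain the target have zero OT cost and the same average reward. If the penalty is placed on the discounted occupation measure instead, or the return is replaced by the average reward, the problem becomes an exact linear program. The choice of visitation distribution therefore decides whether the formulation is tractable.

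The proofs use little about transport. The guarantees of Theorems 1 and 4 hold for any penalty on $p_\pi$ for which the corresponding programs can be solved. Theorem 2 uses only (3) and the fact that the penalty vanishes at the target. The same thresholds therefore hold for a total variation penalty and for the hard constraint $p_\pi=p_r$.

Two questions remain open. For $\gamma<\rho$, we determine the leading term but have only an upper bound on the size of the correction. Also, the reduction needs a large constant $\lambda$ and a target spread over many states. A point-mass target makes the penalty linear, and its threshold may be smaller.

## VI. CONCLUSIONS

Pairing a discounted return with a stationary OT penalty has a sharp computational price. For episodic tasks, that price is, to leading order, the discounted reward available during one half-life of an episode. An arbitrary initial state adds $\gamma^\ell H$. A reweighted average-reward linear program attains these bounds, and no efficient algorithm improves them by more than $O(\sqrt H)$ unless P = NP.

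## REFERENCES

[1] A. Baheri, "Risk-aware reinforcement learning through optimal transport theory," arXiv:2309.06239, 2023.

[2] Z. Shahrooei and A. Baheri, "Optimal transport-assisted risk-sensitive Q-learning," arXiv:2406.11774, 2024.

[3] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[4] G. K. Atia, A. Beckus, I. Alkhouri, and A. Velasquez, "Steady-state planning in expected reward multichain MDPs," arXiv:2012.02178, 2020.

[5] J. Zhang, A. S. Bedi, M. Wang, and A. Koppel, "Cautious reinforcement learning via distributional risk in the dual domain," arXiv:2002.12475, 2020.

[6] D. Krass, J. A. Filar, and S. S. Sinha, "A weighted Markov decision process," *Oper. Res.*, vol. 40, no. 6, 1992.

[7] E. A. Feinberg, "Constrained discounted Markov decision processes and Hamiltonian cycles," *Math. Oper. Res.*, vol. 25, no. 1, pp. 130–140, 2000.

[8] S. Bahmani, S. Paul, S. Schewe, S. Tasdighi Kalat, and A. Trivedi, "Social welfare under heterogeneous time preferences," arXiv:2605.12251, 2026.

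[9] J. Gan and D. Mandal, "Subprocess-constrained Markov decision processes," arXiv:2611.21471, 2026.

[10] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, vol. 49, 2002.

[11] S. Wang, J. Blanchet, and P. Glynn, "Optimal sample complexity for average reward Markov decision processes," in *Proc. ICLR*, 2024.

[12] S. M. Ross, "Non-discounted denumerable Markovian decision models," *Ann. Math. Statist.*, vol. 39, 1968.

[13] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, no. 3, 1998.

[14] T. J. Schaefer, "The complexity of satisfiability problems," in *Proc. STOC*, 1978.

[15] E. A. Feinberg and A. Shwartz, "Constrained Markov decision models with weighted discounted rewards," *Math. Oper. Res.*, vol. 20, no. 2, pp. 302–320, 1995.
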